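# Optimal Linear Coded Caching Needs Unrequested Files: The $N=K\ge 3$ Case and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal linear scheme of Cao and Xu for three files and three users sometimes broadcasts part of a file that nobody requested. We show that this cannot be avoided by linear schemes. Call a scheme *request-only* if each broadcast depends only on the requested files. For $N=K\ge3$ and $M\le 1/(K-2)$, we determine the trade-off of linear request-only schemes. It is strictly worse than the linear trade-off whenever $1/(K-1)<M<1/(K-2)$. For $N>K$ we determine its first segment. For infinitely many such pairs, including $(N,K)=(7,6)$, optimal linear schemes need unrequested files even when all requests are distinct. The separating schemes extend the computer-found point $(0.6,1.5)$ to $K-2$ explicit points for every $N\ge K\ge3$.

## I. Introduction

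The memory-rate trade-off of the coded caching problem of Maddah-Ali and Niesen [1] is open in general. Cao and Xu [2] determined it for linear schemes with $(N,K)=(3,3)$. Their new corner point $(0.6,1.5)$ came from a computer search, and they remarked on an odd feature of it: for the demand $(A,B,B)$, the broadcast involves the file $C$. This raises two questions. Can another linear scheme achieve the same point without this feature? Is the construction special to three users?

We show that the answer to both is no. For the converse, we prove two bounds on request-only schemes that allow an arbitrary linear placement. The first uses common information [3], as in [2]. The second adds a virtual node to the system and applies a rank argument from exact-repair regenerating codes [4]–[6]. For the achievability, we mask the scheme of Gómez-Vilardebó [7] with a file whose cached parts overlap. We extend the result to $N>K$ by an exterior-algebra construction modelled on determinant codes [8], [9]. All proofs can be checked by hand.

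## II. System Model and Existing Results

### A. System Model

A server holds $N$ independent files $W_1,\dots,W_N$, each consisting of $F$ uniform symbols from a finite field $\mathbb F$. There are $K$ users, where $2\le K\le N$. User $k$ caches a function $Z_k$ of the files, of at most $MF$ symbols. For each demand $d\in[N]^K$, the server broadcasts a function $X^d$ of the files, of at most $RF$ symbols. User $k$ must recover $W_{d_k}$ from $(Z_k,X^d)$ without error.

**Definition 1.** A scheme is *linear* if all $Z_k$ and $X^d$ are linear. It is *request-only* if every $X^d$ is a function of $(W_{d_1},\dots,W_{d_K})$.

**Definition 2.** $R_L^*(M)$ is the least $R$ such that $(M,R)$ is in the closure of the set of pairs achieved by linear schemes. $R^*_{\rm req}(M)$ is defined in the same way for linear request-only schemes.

Both functions are convex by memory sharing, and $R_L^*\le R^*_{\rm req}$. We write $W_S=(W_j)_{j\in S}$ and $W_{<k}=W_{[k-1]}$, and similar notation for the caches. Entropies are measured in symbols.

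### B. Existing Results

The scheme of [1] is request-only and achieves $R=K-\frac{K(K+1)}{2N}M$ for $M\le N/K$. This is optimal among all schemes when $N\ge K(K+1)/2$ [10].

For $N=K$, Gómez-Vilardebó [7] achieves the points $\big(\frac1g,K-\frac{K+1}{g+1}\big)$ for $g\in[K]$. The case $g=K$ is due to [11]. The resulting curve is optimal for $M\le1/(K-1)$.

For $(3,3)$, the scheme of [1] is optimal for $M\ge1$ [12]. On $[1/2,1]$, Cao and Xu [2] prove that
$$R_L^*(M)=\max\left\{\frac{15-10M}{6},\frac{9-5M}{4}\right\}.$$

The closest earlier converse is due to Tuninetti [13]. She restricts the *placement*, requiring the users to cache functions of disjoint rows of the library, and proves $4M+3R\ge7$ for $(3,3)$. We restrict the *delivery*, and allow the linear caches to overlap arbitrarily.

## III. Main Result

Define the memory-rate pairs
$$P_g=\left(\frac1g+\frac{N-K}{K},\ K-\frac{K+1}{g+1}\right),\qquad 1\le g\le K,$$
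$$Q_g=\frac{N}{gNK+K-1-g}\left(K-1+g(N-K),\ \frac{g(K-1)(gK+g+1)}{g+1}\right),\qquad 1\le g\le K-2 .$$

**Theorem 1.** Let $N\ge K$. Each $P_g$ is achieved by a linear request-only scheme, and each $Q_g$ by a linear scheme. For $N=K$, the point
$$Q_g=\left(\frac{K}{gK+g+1},\ \frac{gK}{g+1}\right)$$
lies strictly below the segment $P_{g+1}P_g$.

Thus for $N=K$ the scheme of [7] is improved on every one of its segments between $M=1/(K-1)$ and $M=1$. For $N=K=3$, we have $Q_1=(0.6,1.5)$.

**Theorem 2.** Let $N=K\ge3$. For $0\le M\le 1/(K-2)$,
$$R^*_{\rm req}(M)=K-\min\left\{KM,\ (K-1)M+\frac1K,\ \frac{K+1}{K}\Big((K-2)M+\frac1{K-1}\Big)\right\}.\tag{1}$$
The lower bound also holds for linear placement with nonlinear request-only delivery. Moreover,
$$R_L^*(M)<R^*_{\rm req}(M)\qquad\text{for }\ \frac1{K-1}<M<\frac1{K-2}.$$

For $K=3$, this and [12] determine $R^*_{\rm req}$ for all $M$. It is exactly the achievable curve known before [2]. So every improvement of that curve by a linear placement requires unrequested files.

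**Theorem 3.** Let $N>K$. Let $g$ be the least positive integer with $g(g+1)(N-K)\ge K$, and put
$$\lambda_g=\frac{gK(K+1)}{(g+1)\big(K+g(N-K)\big)},\qquad M_g=\frac1g+\frac{N-K}{K}.$$

1. $R^*_{\rm req}(M)=K-\lambda_gM$ for $0\le M\le M_g$. The lower bound needs the request-only property only for demands with $K$ distinct requests.
2. If $g\ge2$ and $g(g+1)(N-K)=K$, then $R_L^*(M)<R^*_{\rm req}(M)$ for all $0<M<M_g$.

In particular, the first segment of the scheme of [1] is optimal among linear request-only schemes if and only if $N\ge3K/2$.

*Table I. Three instances of the separation.*

| $(N,K)$ | $M$ | Rate from Theorem 1 | $R^*_{\rm req}(M)$ |
|---|---|---|---|
| $(3,3)$ | $3/5$ | $3/2$ | $23/15$ |
| $(4,4)$ | $4/11$ | $8/3$ | $353/132$ |
| $(7,6)$ | $49/87$ | $350/87$ | $701/174$ |

**Remark 1.** The proved gaps are small, although for $N=7K/6$ the gap at $Q_2$ tends to $1/84$ as $K\to\infty$. We do not prove that the points $Q_g$ are optimal, and our lower bounds do not cover nonlinear placement.

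## IV. Converse

### A. Preliminaries

We identify a linear random variable with the space of linear forms that it determines. Entropy then equals dimension, and the intersection of two such spaces is their common information.

Following Tian [12], we run all relabelings of the users and files in parallel. This preserves $(M,R)$, linearity and the request-only property, and makes all joint entropies invariant under relabeling. We assume this symmetry throughout, and put
$$G=(K-R)F.$$

The next lemma is the rank bound for linear exact-repair codes of [4]–[6], stated with a hypothesis only on the blocks below the diagonal. The Appendix proves this form by the argument of [4].

**Lemma 4.** Let $\mathbf H$ be an $n\times n$ block matrix with $\alpha\times\alpha$ blocks. Suppose that $\mathbf H_{ii}=I$ for all $i$ and that $\operatorname{rk}\mathbf H_{ij}\le\beta$ for $j<i$. Then for every integer $r\ge1$,
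$$\binom{r+1}{2}\operatorname{rk}\mathbf H\ \ge\ rn\alpha-\binom n2\beta .$$

### B. The lower bound of Theorem 2

Let $N=K$, and assume only that the placement is linear. Let $W_{-i}$ and $W_{-ij}$ denote the library without the indicated files. Take a demand with distinct requests and broadcast $X$. Take a user with cache $Z$ who requests file $i$, and a file $j\ne i$. By symmetry, the following quantities do not depend on these choices:
$$m=H(Z),\qquad e=I(Z;W_{-i}),\qquad e'=I(Z;W_{-ij}),\qquad b=I(Z;X,W_{-ij}).$$
Clearly $m\le MF$ and $e'\le b$.

*Step 1: distinct requests.* Let $X=X^{(1,\dots,K)}$ and $\varphi=H(Z_K\mid Z_{<K},W_{<K})$. The caches and $X$ determine the library, so
$$G\le H(Z_1,\dots,Z_K\mid X)=\sum_{k=1}^KH(Z_k\mid Z_{<k},W_{<k},X)\le (K-2)m+(m-b)+\varphi.\tag{2}$$
By symmetry, the numbers $H(Z_k\mid Z_{<k},W_{<K})$ are nonincreasing in $k$. The first is $m-e$, the last is $\varphi$, and their sum is at most $F$. Hence
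$$\varphi\le m,\qquad \varphi\le \frac FK,\qquad \varphi\le\frac{F-m+e}{K-1}.$$
In (2), the first two estimates give the first two bounds of (1). The third gives
$$G\le (K-1)m-b+\frac{F-m+e}{K-1}.\tag{3}$$

*Step 2: one unrequested file.* Let $X'=X^{(1,\dots,K-1,K-1)}$. The scheme is request-only, so $X'$ is a function of $W_{<K}$. Therefore
$$\begin{aligned}
G-F&\le H(W_{<K}\mid X')=\sum_{k<K}I(W_k;Z_k\mid W_{<k},X')\\
&\le\sum_{k<K}I(W_{<K};Z_k\mid W_{<k})\le (K-2)e+(e-e').
\end{aligned}\tag{4}$$

*Step 3: common information.* Fix a cache $Z$ and let $E_j=Z\cap W_{-j}$, which has dimension $e$. For $i\ge2$, put
$$Y_i=E_i\cap(E_1+\dots+E_{i-1}).$$
Then $\dim Y_2=e'$. We claim that $\dim Y_i\le(i-1)b$.

Take a demand with distinct requests in which this user requests file $i$, and let $X$ be its broadcast. For $j<i$, let $O_j$ be obtained from $E_j$ by deleting the $W_i$-component of each form. Then $O_j$ is a function of $W_{-ij}$. It is also a function of $(Z,W_i)$, and hence of $(Z,X)$. Thus
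$$H(O_j\mid X)\le I(Z;W_{-ij}\mid X)=b-I(Z;X).$$
The forms in $Y_i$ have no $W_i$-component, so $Y_i\subseteq O_1+\dots+O_{i-1}$. Since also $Y_i\subseteq Z$,
$$\dim Y_i\le I(Z;X)+\sum_{j<i}H(O_j\mid X)\le(i-1)b,$$
as claimed. Finally, $m\ge\dim\sum_jE_j=Ke-\sum_i\dim Y_i$, which gives
$$Ke-m\le e'+\left(\binom K2-1\right)b.\tag{5}$$

*Step 4: combination.* Put $\nu=K^2-2K-1$ and $\kappa=2(K-2)/(K-1)$. Then $\kappa\ge1$ and $\kappa\binom K2=\nu+1$. By (5) and $e'\le b$,
$$\kappa(Ke-m)\le\kappa e'+(\nu+1-\kappa)b\le e'+\nu b.$$
Adding $\nu$ times (3) to (4) gives
$$K(K-2)G\le (K-2)^2(K+1)m+\frac{(K-2)(K+1)}{K-1}F+\big[\kappa(Ke-m)-e'-\nu b\big].$$
The bracket is nonpositive. Dividing by $K(K-2)F$ gives the third bound of (1). ∎

### C. The lower bound of Theorem 3

Now assume that the whole scheme is linear. Let $Z_k'=Z_k\cap W_{[K]}$, and put
$$m=\dim Z_k',\qquad z=m-\dim(Z_k\cap W_{[K-1]}).$$
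The increments of $s\mapsto\dim(Z_k\cap W_{[s]})$ equal $I(W_s;Z_k\mid W_{<s})$. They are nondecreasing, by symmetry and independence of the files. Hence
$$z\le m\le Kz,\qquad m+(N-K)z\le MF.\tag{6}$$

Suppose that the demand is a permutation of $[K]$. Then $X^d\subseteq W_{[K]}$, so $W_{d_k}\subseteq Z_k+X^d$ implies $W_{d_k}\subseteq Z_k'+X^d$. We may thus discard the other files. For a value $w=(w_1,\dots,w_K)$ of the remaining files, write
$$Z_k'(w)=\sum_{j=1}^KL_{kj}w_j\in\mathbb F^m,\qquad \operatorname{rk}L_{kj}=z.$$

We may assume that *the image of $L_{kj}$ does not depend on $k$*. To arrange this, run $K$ copies $w^{(t)}$, $t\in\mathbb Z_K$, and let user $k$ play the role of user $k+t$ in copy $t$. List the cache of user $k$ so that its $i$th component is $Z_i'(w^{(i-k)})$. The image of file $j$ is then $\bigoplus_i\operatorname{im}L_{ij}$ for every user. This multiplies each of $F,G,m,z$ by $K$.

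Let $\mathcal U$ be the space of all $w$ with $X^{(1,\dots,K)}(w)=0$, so that $\dim\mathcal U\ge G$. By decodability, there are linear maps $D_k$ with $w_k=D_kZ_k'(w)$ on $\mathcal U$. For $w\in\mathcal U$, put $y_k=Z_k'(w)$ and add the virtual node
$$y_{K+1}=\sum_{j=1}^KL_{jj}w_j .$$
Then
$$y_i-\sum_{j\in[K]\setminus\{i\}}(L_{ij}-L_{jj})D_jy_j-y_{K+1}=0\quad(i\in[K]),\qquad y_{K+1}-\sum_{j=1}^KL_{jj}D_jy_j=0 .$$

The matrix $\mathbf H$ of this system has identity diagonal blocks. Each block below the diagonal in column $j$ has its image inside $\operatorname{im}L_{jj}$, and so has rank at most $z$. The map $w\mapsto(y_1,\dots,y_{K+1})$ is injective on $\mathcal U$, so $\operatorname{rk}\mathbf H\le(K+1)m-G$. Lemma 4 with $n=K+1$ and $r=h+1$ gives
$$(h+1)(h+2)\,G\le(K+1)\big(h(h+1)m+Kz\big)\qquad(h\ge1).\tag{7}$$

By (6), there is $h\in[K-1]$ such that $(m,z)$ is a nonnegative combination of the two vectors $(K/\ell,1)$ with $\ell\in\{h,h+1\}$. At each of these vectors, the bound on $G$ given by (7) equals
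$$\frac{K(K+1)}{\ell+1}=\lambda_\ell\left(\frac K\ell+N-K\right).$$
Therefore $G\le(\max_\ell\lambda_\ell)\big(m+(N-K)z\big)\le(\max_\ell\lambda_\ell)MF$. Finally, $\lambda_{\ell+1}>\lambda_\ell$ holds exactly when $\ell(\ell+1)(N-K)<K$. So the maximum is $\lambda_g$. ∎

## V. Achievability

### A. Preliminaries

We specify each broadcast by its kernel. Let $\mathcal U$ be a subspace of libraries on which $Z_k=0$ implies $W_{d_k}=0$, for every $k$. Sending the coset of the library modulo $\mathcal U$ serves the demand with $\operatorname{codim}\mathcal U$ symbols. Indeed, two libraries in the same coset with the same $Z_k$ have the same $W_{d_k}$.

Let $E$ be a finite ordered set. A *$g$-cochain* is an $\mathbb F$-valued function on the $g$-subsets of $E$, or equivalently an element of $\Lambda^g\mathbb F^E$. For $|T|=g+1$, define
$$\delta y(T)=\sum_{i\in T}\varepsilon(i,T)\,y(T\setminus i),\qquad\varepsilon(i,T)=(-1)^{|\{j\in T:\,j<i\}|}.$$
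Thus $\delta$ is exterior multiplication by the sum of the basis vectors, and $\delta^2=0$. Call $y$ *closed* if $\delta y=0$.

Fix $i\in E$. The equations $\delta y(S\cup i)=0$ determine a closed $y$ from its values on the sets containing $i$. Any such values are attained by $\delta q$ for some $(g-1)$-cochain $q$ supported on sets avoiding $i$. So the closed $g$-cochains form the image of $\delta$, which has dimension $\binom{|E|-1}{g-1}$.

Below, $S$ always denotes a $g$-set and $T$ a $(g+1)$-set.

### B. Design of the caches

Fix $1\le g\le K-2$, and put
$$a=\binom{K-2}{g-1},\qquad c=\binom{K-2}{g}.$$
The *base system* has $K-1$ ordinary files, indexed by a set $E$, and one special file $*$.

- An ordinary file $j$ consists of the $Ka$ symbols $x_{j,k}(S)$, where $k\in[K]$ and $j\in S\subseteq E$.
- The special file is a tuple $(y_1,\dots,y_K)$ of $g$-cochains on $E$ satisfying $\delta y_1=\dots=\delta y_K=:\Theta$. It has $Ka+c$ symbols.

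User $k$ caches
$$Z_k(S)=y_k(S)+\sum_{j\in S}x_{j,k}(S),\qquad S\subseteq E.\tag{8}$$
Without the term $y_k$, this is the placement of [7].

### C. Design of the delivery messages

**Lemma 5.** Every demand in the base system can be served with at most
$$r_0=(K^2-1)a-g\binom K{g+1}$$
linear symbols.

*Proof.* Let $A\subseteq E$ be the set of requested ordinary files, and let $n=|A|$. In the kernel $\mathcal U$, the unrequested files are arbitrary. The requested files are described by parameters. Any symbol of a file in $A$ that is not specified below is zero.

*Case 1: the special file is requested.* The parameters are:

- a $g$-cochain $\omega$ supported on subsets of $A$;
- scalars $\alpha_i(S)$ for $i\in S\subseteq A$;
- scalars $\xi_i(T)$ for $i\in T\subseteq A$, subject to $\sum_{i\in T}\xi_i(T)=-\delta\omega(T)$.

If $d_k=*$, set $y_k=\omega$. If $d_k=i\in A$, let $y_k$ be the unique cochain with $\delta y_k=\delta\omega$ that vanishes on all sets containing $i$, and set
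$$x_{i,k}(S)=\alpha_i(S),\qquad x_{j,k}(T\setminus i)=\varepsilon(i,T)\,\xi_j(T)\tag{9}$$
for $i\in S\subseteq A$, $i\in T\subseteq A$ and $j\in T\setminus i$.

A user requesting $*$ has $Z_k(S)=\omega(S)$ for all $S\subseteq A$, and $\omega$ determines the special file. For a user requesting $i\in A$, we have $y_k(T\setminus i)=\varepsilon(i,T)\,\delta\omega(T)$. Hence, for $S,T\subseteq A$ containing $i$,
$$Z_k(S)=\alpha_i(S),\qquad Z_k(T\setminus i)=-\varepsilon(i,T)\,\xi_i(T).$$
By (9), file $i$ is a linear function of $\alpha_i$ and $\xi_i$. So $\mathcal U$ is a valid kernel.

The caches determine all the parameters, so the parametrization is injective. Counting parameters gives
$$\operatorname{codim}\mathcal U=(n+1)Ka+c-\binom ng-g\binom{n+1}{g+1}.$$
For $n\le K-2$, increasing $n$ by one changes this by
$$Ka-\binom n{g-1}-g\binom{n+1}g\ \ge\ Ka-a-(K-1)a=0.$$
At $n=K-1$ the codimension equals $r_0$.

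*Case 2: the special file is not requested.* The special file is now arbitrary. Use (9) with $\alpha=0$ and with $\sum_{i\in T}\xi_i(T)=-\Theta(T)$. If $d_k=i$ and $i\in T\subseteq A$, then
$$\delta Z_k(T)=\Theta(T)+\sum_{j\in T\setminus i}\xi_j(T)=-\xi_i(T).$$
So $\mathcal U$ is again a valid kernel. Its codimension is $nKa-g\binom n{g+1}$. Since $g\binom{K-1}g=(K-1)a$, this increases with $n$ and equals $r_0$ at $n=K-1$. ∎

**Remark 2.** In Case 2, the broadcast depends on the unrequested special file through $\Theta$. For $K=3$, the placement of [2] is three copies of (8), up to a change of basis in each file. Their symbols $A_{10},B_{10},C_{10}$ play the role of $\Theta$.

The *plain system* of [7] has $|E|=K$, no special file, and any $g\in[K]$. Its files have $Ka'$ symbols, where $a'=\binom{K-1}{g-1}$. Case 1 with $\omega=0$ gives a request-only broadcast of $nKa'-g\binom{n+1}{g+1}$ symbols. This is nondecreasing for $n\le K$, because $g\binom Kg=Ka'$. At $n=K$ it corresponds to the rate $K-\frac{K+1}{g+1}$.

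### D. Extension to $N\ge K$ files: proof of Theorem 1

Take $|\mathbb F|\ge N$, and let $B_0\subseteq\mathbb F^N$ be a Reed–Solomon code of dimension $K-1$. It contains the all-one vector $\mathbf 1$, and any $K-1$ coordinates determine a codeword.

*The points $Q_g$.* Let $U=\mathbb F^N/\langle\mathbf 1\rangle$ and $B=B_0/\langle\mathbf 1\rangle$. Let $u_j\in U$ be the image of the $j$th unit vector. One *layer* consists of blocks $x_{j,k}\in\Lambda^{g-1}B$ of file $j$, for $j\in[N]$ and $k\in[K]$, together with one block $\theta\in\Lambda^gB$. These blocks have $a$ and $c$ symbols respectively. User $k$ caches
$$Z_k=\theta+\sum_{j=1}^Nu_j\wedge x_{j,k}\ \in\ U\wedge\Lambda^{g-1}B .\tag{10}$$
Since $B$ has codimension $N-K+1$ in $U$, this space has dimension $c+(N-K+1)a$.

Fix a $K$-set $D\subseteq[N]$ and an index $s\in D$, and put $E=D\setminus s$. Each user applies to (10) the map induced by the projection $U\to U_D=\mathbb F^D/\langle\mathbf 1\rangle$. This removes every term with $j\notin D$. The projection embeds $B$ as a hyperplane of $U_D$ that contains no $u_j$ with $j\in D$. So for each $j\in D$:

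- the map $x\mapsto u_j\wedge x$ is an isomorphism from $\Lambda^{g-1}B$ onto $u_j\wedge\Lambda^{g-1}U_D$;
- $\Lambda^gB$ is a complement of this image in $\Lambda^gU_D$.

Use $(u_j)_{j\in E}$ as a basis of $U_D$. For $j\in E$, the image above consists of the cochains supported on sets containing $j$. Since $u_s=-\sum_{j\in E}u_j$, the image for $j=s$ consists of the closed cochains. Therefore $y_k=\theta+u_s\wedge x_{s,k}$ identifies $(\theta,x_{s,1},\dots,x_{s,K})$ with a special file, and the projected caches are exactly (8).

Now use $N$ layers, and let the block $\theta$ of layer $\ell$ belong to file $\ell$. Given a demand, choose $D$ containing all requested files. In layer $\ell$, take $s=\ell$ if $\ell\in D$, and any $s\in D$ otherwise. Lemma 5 serves each layer with at most $r_0$ symbols.

The file size is $NKa+c$, the cache size is $N\big(c+(N-K+1)a\big)$, and the broadcast size is at most $Nr_0$. Substituting
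$$c=\frac{K-1-g}{g}\,a,\qquad g\binom K{g+1}=\frac{K(K-1)}{g+1}\,a$$
gives $Q_g$.

*The points $P_g$.* Use one layer of (10) with $U=\mathbb F^N$, $B=B_0$ and no block $\theta$. Files have $Ka'$ symbols, and caches have $\binom Kg+(N-K)a'$ symbols. Projecting onto $\mathbb F^D$ gives the plain system on $D$, by the same argument. This achieves $P_g$ with request-only broadcasts.

*Comparison for $N=K$.* All the points $P_g$ and $Q_g$ lie on the strictly convex curve
$$(1+M)(1+R)=K+1.$$
For $g\le K-2$, the memory of $Q_g$ is strictly between $1/(g+1)$ and $1/g$. Hence $Q_g$ is strictly below the segment $P_{g+1}P_g$. ∎

### E. Completing the proofs of Theorems 2 and 3

For Theorem 2, memory sharing among $(0,K)$, $P_K$, $P_{K-1}$ and $P_{K-2}$ attains (1). Sharing $Q_{K-2}$ with $P_{K-1}$ or $P_{K-2}$ gives the strict inequality.

For Theorem 3, sharing between $(0,K)$ and $P_g$ attains $K-\lambda_gM$, which proves part 1. For part 2, suppose that $K=g(g+1)(N-K)$. Then
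$$\lambda_g=\frac{g(K+1)}{g+2},\qquad \frac{N-K}N=\frac1{g^2+g+1}.$$
Write $Q_g=(M,R)$, $h=K-1-g$ and $f=gK+h/N$. The definition of $Q_g$ gives
$$fM=K-1+\frac K{g+1},\qquad f(K-R)=\frac{gK(K-1)}{g+1}+K-1-\frac h{g^2+g+1}.$$
Hence
$$f\,(K-\lambda_gM-R)=\frac{2h}{(g+1)(g+2)}-\frac h{g^2+g+1}=\frac{h\,g(g-1)}{(g+1)(g+2)(g^2+g+1)},$$
which is positive for $g\ge2$. The memory of $Q_g$ lies in $(0,M_g)$. Sharing $Q_g$ with $(0,K)$ or $P_g$ proves part 2. ∎

## Appendix: Proof of Lemma 4

Let $C_j^0$ be the column space of the $j$th block column of $\mathbf H$. Let $p_i$ be the projection onto the $i$th block of rows. Since $\mathbf H_{ii}=I$, the map $p_i$ is injective on $C_i^0$. Define
$$C_j^{s+1}=C_j^s\cap\sum_{l<j}C_l^s,\qquad t_s=\sum_j\dim C_j^s .$$
Then $t_0=n\alpha$ and $t_s-t_{s+1}=\dim\sum_jC_j^s\le\operatorname{rk}\mathbf H$. It follows that
$$t_s\ge n\alpha-s\operatorname{rk}\mathbf H.\tag{11}$$

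The space $p_iC_j^{s+1}$ lies in both $p_iC_j^s$ and $\sum_{l<j}p_iC_l^s$. Therefore
$$\dim C_i^{s+1}=\dim p_iC_i^{s+1}\le\dim\sum_{j<i}p_iC_j^s\le\sum_{j<i}\big(\dim p_iC_j^s-\dim p_iC_j^{s+1}\big).$$
Summing over $i$ and over $0\le s<r$ gives
$$t_1+\dots+t_r\le\sum_{j<i}\operatorname{rk}\mathbf H_{ij}\le\binom n2\beta.$$
Combining this with (11) proves the lemma. ∎
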